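# Minimax Optimal Nonparametric Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin conditions yield fast regret rates in nonparametric contextual bandits. When actions consume limited resources, however, existing guarantees give only the slow rate. This paper determines the minimax regret, up to logarithmic factors, with any fixed number of arms and resources and with unknown rewards and consumptions. For contexts in dimension $d$, smoothness $\beta$ and margin exponent $\alpha\le d/\beta$, it is
$$T^{1-\frac{\beta(1+\alpha)}{2\beta+d}}+T^{\frac12-\frac1{2\gamma}}.$$
Here $\gamma\ge\max(1,\alpha)$ describes the growth of the dual objective around the optimal resource prices, and $\gamma=\infty$ means that no growth is assumed. The first term is the rate without budgets. The second is the cost of learning the prices. We prove that it is unavoidable against the optimal dynamic policy, even if the reward and consumption functions are known. We propose Anchored-UCB, which attains both terms without knowing $\alpha$ or $\gamma$. We also show that the customary margin condition, which permits ties between arms, gives no improvement by itself once budgets are present.

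## 1 Introduction

Sequential decisions are often made under scarcity. A clinic has a limited supply of a treatment, a seller has limited stock, and an advertiser has limited funds. In each case the decision maker observes the features of an individual, chooses an action, and learns only what that action earned and cost. Contextual bandits with knapsacks model this problem (Badanidiyuru, Langford and Slivkins, 2014).

Without budgets, the nonparametric version is well understood. If the mean rewards are $\beta$-Hölder, the regret over $T$ rounds is of order $T^{1-\beta/(2\beta+d)}$. A margin condition with exponent $\alpha$ improves this to $T^{1-\beta(1+\alpha)/(2\beta+d)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; Hu, Kallus and Mao, 2022). With budgets, the best guarantee that we know of is the slower of these rates (Han et al., 2023).

Do the fast rates survive budgets? There are two obstacles. First, the best arm depends on resource prices, which depend on the whole distribution. A margin condition at the optimal prices says little about the prices in use while learning. Second, the mean consumptions can be estimated only at the slow rate, and a bias in consumption accumulates over time.

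We show that the minimax regret is, up to logarithmic factors,
$$\mathcal R_T:=T^{1-\frac{\beta(1+\alpha)}{2\beta+d}}+T^{\frac12-\frac1{2\gamma}}.\tag{1}$$
In particular, when $\alpha\beta\le d/2$, the fast rate holds with no assumption that the prices are unique or stable. Our contributions are the following.

- **Minimax lower bound under budgets.** We prove the lower bound (1) against the best policy that knows the distribution but not the future. This policy itself loses reward to the randomness of arrivals, so the proof has to separate that loss from the loss due to learning. We also show that ties between arms can restore the slow rate.

- **Minimax optimal algorithm.** Anchored-UCB attains (1) for every $\beta>0$, adapts to $\alpha$ and $\gamma$, and solves no linear programs. Its prices respond to observed consumption, which prevents estimation bias from accumulating. Its analysis evaluates the dual objective halfway between the current and optimal prices. This allows us to use the margin condition at the optimal prices alone.

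## 2 Related Literature

**Nonparametric contextual bandits.** The fast rates of Audibert and Tsybakov (2007) for classification were carried over to bandits by Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta\le1$. Hu, Kallus and Mao (2022) treated $\beta\ge1$ under a regularity condition on the decision regions. These works have no resource constraints.

**Bandits with knapsacks.** The model is due to Badanidiyuru, Kleinberg and Slivkins (2018). Han et al. (2023) and Slivkins, Sankararaman and Foster (2023) reduce its contextual version to online regression. For Hölder classes this gives the rate $T^{1-\beta/(2\beta+d)}$, which we improve polynomially for every $\alpha>0$. Logarithmic regret is known without contexts under non-degeneracy (Flajolet and Jaillet, 2015; Li, Sun and Ye, 2021). Combining optimism with online price updates goes back to Agrawal and Devanur (2014, 2016).

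**Estimating thresholds and prices.** In online allocation, rewards and consumptions are seen before acting. There, the exponent $1/2-1/(2\gamma)$ appears in the loss relative to hindsight, even for a known distribution (Besbes, Kanoria and Kumar, 2022); see also Zhang (2026). Gao et al. (2025) and Lyu (2026) obtain regret below $\sqrt T$ with first-order methods under dual regularity conditions.

In fair classification, Zeng, Cheng and Dobriban (2024) show that estimating a threshold adds $n^{-(1+\gamma)/(2\gamma)}$ to a Lagrangian excess risk. Our lower bound uses their device of fixing the regression functions and moving a mass of order $n^{-1/2}$, so that the threshold crosses a small intermediate region. We combine it with bounds on the marginal value of a resource in the dynamic program.

## 3 Contextual Bandits with Knapsacks

There are arms $0,1,\dots,K$ with $K\ge2$, and $m$ resources with budget vector $Tb$. The horizon $T$ and the vector $b\in[b_0,1]^m$ are known, where $b_0>0$.

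In round $t$, a context $X_t$ is drawn independently from a distribution $P$ with support $\mathcal X\subset[0,1]^d$. The learner sees it, chooses an arm $a_t$, and observes a reward $R_t\in[0,1]$ and a consumption $Y_t\in[0,1]^m$. Given $X_t=x$ and $a_t=a$, the pair $(R_t,Y_t)$ is drawn independently of the past from a fixed law with means $r_a(x)$ and $c_a(x)$. Arm $0$ earns and consumes nothing.

Let $\tau$ be the first round in which the cumulative consumption of some resource exceeds its budget, with $\tau=T+1$ if there is none. The learner earns $\sum_{t<\tau}R_t$.

### 3.1 Optimal Prices

For prices $\lambda\in[0,\infty)^m$, define the net rewards and the dual objective by
$$f_a^\lambda=r_a-\lambda\cdot c_a,\qquad F^\lambda=\max_af_a^\lambda,\qquad D(\lambda)=\lambda\cdot b+\mathbb EF^\lambda(X).$$
Let $\lambda^\star$ minimize $D$, and put $G(\lambda)=D(\lambda)-D(\lambda^\star)$. Since $F^\lambda\ge0$, we have $\lambda^\star\cdot b\le D(0)\le1$. Thus every coordinate of $\lambda^\star$ is at most $Z-1$, where $Z=1+1/b_0$. We write $\Lambda=[0,Z]^m$.

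The *gap* of arm $a$ is $g_a=F^{\lambda^\star}-f_a^{\lambda^\star}$. Let $\Delta(x)$ be the second smallest of $g_0(x),\dots,g_K(x)$, counted with multiplicity. Thus $\Delta(x)=0$ when two arms tie for the best net reward.

## 4 Minimax Lower Bound under Budgets

### 4.1 Measure of Performance

Let $\mathrm{OPT}$ be the largest expected reward of a policy that knows the instance. The regret is
$$\mathrm{Reg}=\mathrm{OPT}-\mathbb E\sum_{t<\tau}R_t.$$
Summing $r_a\le F^{\lambda^\star}+\lambda^\star\cdot c_a$ up to round $\min(\tau,T)$ gives
$$\mathrm{OPT}\le TD(\lambda^\star)+mZ.\tag{2}$$
We prove lower bounds against $\mathrm{OPT}$ and upper bounds against the fluid value $TD(\lambda^\star)$. Our rates therefore hold for both benchmarks.

### 4.2 Conditions on the Instance

Fix a constant $C_0\ge1$.

**Definition 1 (Hölder smoothness).** Each $r_a$ and each coordinate of $c_a$ extends from $\mathcal X$ to a function on $\mathbb R^d$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $C_0$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$.

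**Definition 2 ($\alpha$-margin condition).** $P(\Delta(X)\le u)\le C_0u^\alpha$ for all $u>0$.

This condition is vacuous for $\alpha=0$. For $\alpha>0$ it gives ties probability zero. Proposition 2 explains why we require this.

**Definition 3 ($\gamma$-growth condition).** For $1\le\gamma<\infty$, we require $G(\lambda)\ge C_0^{-1}\|\lambda-\lambda^\star\|_1^{1+\gamma}$ on $\Lambda$. For $\gamma=\infty$ we require nothing, and $\lambda^\star$ need not be unique.

**Definition 4 (Density condition).** $P$ has a density bounded by $C_0$. For every arm $a$, every $x\in\mathcal X$ and every $0<u\le1$,
$$P\big\{x':\|x'-x\|_2\le u,\ \ g_a(x')\le C_0(g_a(x)+u^\beta)\big\}\ge u^d/C_0.$$

For $\beta\le1$, the restriction on $g_a$ follows from smoothness after enlarging the constant. Definition 4 then follows from the usual strong density assumption. For $\beta>1$, it says that a nearly optimal arm stays nearly optimal on a fixed fraction of each neighborhood. It plays the role of the regular decision regions of Hu, Kallus and Mao (2022), but it concerns nearly optimal arms as well as optimal ones.

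**Definition 5 (Parameter space).** $\mathcal P(\beta,\alpha,\gamma)$ consists of the instances that satisfy Definitions 1–4 for some minimizer $\lambda^\star$.

**Remark.** A resource can have a positive price only if $\gamma\ge\alpha$. Indeed, the second difference of $F^\lambda(x)$ at $\lambda^\star$, with step $u$ in one coordinate, is at most $2u\,1\{\Delta(x)\le u\}$. If that coordinate is positive, Definitions 2 and 3 give $u^{1+\gamma}\le C_0^2u^{1+\alpha}$ for all small $u$.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $d,K,m,b_0,C_0,\beta,\alpha,\gamma$ and may change between lines. We write $L=\log T$ and take $T$ sufficiently large.

### 4.3 Minimax Lower Bound

In this subsection, $b_0\le1/12$ and $C_0$ is sufficiently large in terms of the other fixed parameters.

**Theorem 1 (Minimax lower bound).** *Let $\beta>0$, $0\le\alpha\le d/\beta$ and $\max(1,\alpha)\le\gamma\le\infty$. Every algorithm satisfies*
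$$\sup_{\mathcal P(\beta,\alpha,\gamma)}\mathrm{Reg}\ge\kappa\,\mathcal R_T.$$
*For $\gamma>1$, the bound $\kappa T^{1/2-1/(2\gamma)}$ holds even for algorithms that are told the conditional laws of all rewards and consumptions.*

There are two regimes.

1. If $\alpha\beta\le d/2$, the first term of (1) dominates for every $\gamma$. Budgets do not change the exponent.
2. If $\alpha\beta>d/2$, the second term has the larger exponent exactly when $\gamma>(2\beta+d)/(2\alpha\beta-d)$. For example, if $d=\beta=\alpha=1$, the rate is $T^{1/3}$ for $\gamma\le3$ and rises to $T^{1/2}$ as $\gamma\to\infty$.

Without budgets, the margin condition is usually imposed on strictly positive gaps only, since either of two tied arms will do. With budgets, tied arms may have different consumptions.

**Proposition 2 (Ties restore the slow rate).** *For every algorithm, there is an instance in $\mathcal P(\beta,0,\infty)$ with a unique $\lambda^\star$, with all gaps in $\{0,1\}$, and with $\mathrm{Reg}\ge\kappa T^{1-\beta/(2\beta+d)}$.*

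Such an instance satisfies $P(0<g_a(X)\le u)\le u^\alpha$ for every arm and every $\alpha$. Both results are proved in Appendix B.

## 5 Anchored-UCB: Optimism with Anchored Prices

The algorithm has an estimator for the mean outcomes and a rule for updating prices. We describe them in turn.

### 5.1 Local Polynomial Confidence Bounds

Use the scales $\ell=1,\frac12,\frac14,\dots,\ell_*$, where $\ell_*$ is the largest dyadic number not exceeding $T^{-1/(2\beta+d)}$. At each scale, partition $[0,1]^d$ into cubes $Q$ of side $\ell$. Let $Q^+$ be the concentric cube of side $3\ell$. Let $\psi_Q(x)$ list the monomials of degree less than $\beta$ in $(x-x_Q)/\ell$, where $x_Q$ is the center of $Q$.

Each pair $(Q,a)$ stores some observations and fits ridge regressions, with penalty one, to the reward and to each consumption. Put
$$\Sigma_{Q,a}=I+\sum_{\text{stored }t}\psi_Q(X_t)\psi_Q(X_t)^\top,\qquad h_{Q,a}(x)=\|\psi_Q(x)\|_{\Sigma_{Q,a}^{-1}}.$$
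Round $t$ is stored in every pair $(Q,a_t)$ with $X_t\in Q^+$ and $h_{Q,a_t}(X_t)>\ell^\beta$. Keeping only informative observations in this way follows Auer (2002).

We call $(x,a)$ *certified at scale $\ell$* if $h_{Q,a}(x)\le L\ell^\beta$ for the cube $Q$ containing $x$. The estimates $\hat r_a(x)$ and $\hat c_a(x)$ come from the finest certified scale, and have width $w_a(x)=L^2\ell^\beta$. If no scale is certified, the estimates are zero and $w_a(x)=L^22^\beta$.

### 5.2 Price Updates around an Anchor

Consider an epoch of length $n$, with an anchor $\bar\lambda\in\Lambda$ and a target consumption rate $b'\in[-1,2]^m$. Each coordinate is updated separately, so we omit its index. Put $\eta=n^{-1/2}$ and $\Theta_0=0$. In the $j$-th round of the epoch, compute
$$z_j=\frac{\sinh(\eta\Theta_{j-1})\sinh\eta}{(\cosh\eta)^j},$$
and let the price be the projection of $\bar\lambda+z_j$ onto $[0,Z]$.

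After observing the consumption $Y$, let $y_j=(Y-b')/2$. Set $\tilde y_j=0$ if $\bar\lambda+z_j<0$ and $y_j<0$, or if $\bar\lambda+z_j>Z$ and $y_j>0$. Otherwise set $\tilde y_j=y_j$. Finally, put $\Theta_j=\Theta_{j-1}+\tilde y_j$.

This is a coin-betting update (Orabona and Pál, 2016) with a standard reduction for constraints (Cutkosky, 2020). Its regret against any fixed price scales with the distance of that price from the anchor.

### 5.3 The Algorithm

Divide the horizon into epochs $I_1,I_2,\dots$ with lengths
$$1,2,4,\dots,2^J,\ n_{\rm mid},\ 2^J,\dots,4,2,1,\qquad 2^J\le n_{\rm mid}<6\cdot2^J.$$
Write $n_k=|I_k|$ and $H_k=2L\sqrt{n_k}$, with $H_0=0$. There are $O(L)$ epochs, and adjacent lengths differ by a factor of at most six. Call epoch $k$ *long* if it is not the last and $H_k\le n_{k+1}$. The other epochs have total length $O(L^2)$.

> **Algorithm 1: Anchored-UCB.** Input: $T,b,b_0,\beta$. Set $\bar\lambda_1=0$ and $e_1=0$. For each epoch $k$:
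>
> **Step 1.** In each round $t\in I_k$, obtain $\lambda_t$ from Section 5.2, with anchor $\bar\lambda_k$ and target $b+e_k/n_k$. Play
> $$a_t\in\arg\max_a\big\{\hat r_a(X_t)-\lambda_t\cdot\hat c_a(X_t)+(1+mZ)\,w_a(X_t)\big\},$$
> and update the regressions and prices.
>
> **Step 2.** Let $\bar\lambda_{k+1}$ be the average of $\lambda_t$ over $I_k$. Compute the residual $S_k=\sum_{t\in I_k}(Y_t-b-e_k/n_k)$. If the epoch is long, let $e_{k+1}$ be the projection of $-S_k$ onto $[-H_k,H_k]^m$. Otherwise, let $e_{k+1}=0$.

The growing epochs improve the anchor, as in restart schemes for optimization under growth conditions (Juditsky and Nesterov, 2014). The shrinking epochs correct the residual consumption before the horizon ends.

## 6 Regret Analysis of Anchored-UCB

For the analysis, let the algorithm continue through round $T$ even after a budget is exceeded. Define
$$\xi_t=F^{\lambda_t}(X_t)-f^{\lambda_t}_{a_t}(X_t),\qquad \Gamma_a=\max(g_a,\Delta),$$
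$$\mathcal G=\mathbb E\sum_{t\le T}g_{a_t}(X_t),\qquad \mathcal E=\mathbb E\sum_{t\le T}\big(\xi_t-\tfrac12\Gamma_{a_t}(X_t)\big)_+.$$
Thus $\xi_t$ is the error in choosing an arm at the current prices. It contributes to $\mathcal E$ only when it is large relative to the gaps at the optimal prices. We first give a bound that needs no smoothness, margin or density condition.

**Theorem 3 (Regret upper bound; abstract version).** *Assume the $\gamma$-growth condition with $1\le\gamma\le\infty$. Run the price updates of Algorithm 1 with any non-anticipating rule for choosing arms. Then*
$$\max\Big\{\mathcal G,\ TD(\lambda^\star)-\mathbb E\sum_{t<\tau}R_t\Big\}\le C\big(\mathcal E+L^3T^{\frac12-\frac1{2\gamma}}\big).$$

For the optimistic rule, $\mathcal E$ is bounded by the fast rate plus an arbitrarily small multiple of $\mathcal G$.

**Theorem 4 (Error in choosing arms).** *Under Definitions 1, 2 and 4, Algorithm 1 satisfies, for every $M\ge2C_0$,*
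$$\mathcal E\le CM^\alpha L^{4+2\alpha}\big(1+T^{1-\frac{\beta(1+\alpha)}{2\beta+d}}\big)+C\mathcal G/M,$$
*where $C$ does not depend on $M$.*

Choose $M$ to be a large constant and substitute the bound on $\mathcal G$ from Theorem 3. The resulting multiple of $\mathcal E$ can be absorbed on the left. Theorem 3 and (2) then give the following.

**Corollary 5 (Minimax optimality).** *For all $\beta>0$, $\alpha\ge0$ and $1\le\gamma\le\infty$, Anchored-UCB satisfies*
$$\sup_{\mathcal P(\beta,\alpha,\gamma)}\mathrm{Reg}\le C(\log T)^{4+2\alpha}\,\mathcal R_T.$$

This matches Theorem 1 throughout its range, up to logarithmic factors. With $\alpha=0$ it also matches Proposition 2.

## 7 Summary and Discussion

We have determined how budgets change the minimax regret of nonparametric contextual bandits. In the absence of ties, they add a single term, which reflects the difficulty of learning prices. Unknown consumption functions do not worsen either exponent.

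Our results concern budgets proportional to $T$ and known smoothness, and we have not optimized the logarithmic factors. We leave open the rate when ties are allowed and a growth condition is imposed. It also remains open whether Definition 4 can be weakened for $\beta>1$.

# Appendix

We first state four lemmas, whose proofs are given in Appendix D.

## A Additional Lemmas

**Lemma 1 (Price regret).** *For every initial segment $I$ of epoch $k$ and every $u\in\Lambda$,*
$$\sum_{t\in I}(u-\lambda_t)\cdot(Y_t-b-e_k/n_k)\le2m+H_k\|u-\bar\lambda_k\|_1.$$

**Lemma 2 (Midpoint inequality).** *Let $\lambda_t'=(\lambda_t+\lambda^\star)/2$, and let $\mathbb E_t$ condition on the history before $X_t$ is drawn. Then*
$$2G(\lambda_t')+\tfrac12\mathbb E_tg_{a_t}(X_t)\le\mathbb E_t\Big[(\lambda_t-\lambda^\star)\cdot(b-Y_t)+\big(\xi_t-\tfrac12\Gamma_{a_t}(X_t)\big)_+\Big].$$

**Lemma 3 (Local regressions).** *Assume Definition 1 and the density bound in Definition 4.*

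1. *Each pair $(Q,a)$ at scale $\ell$ stores at most $N_\ell=CL\ell^{-2\beta}$ observations.*
2. *With probability at least $1-1/T$, we have $\xi_t\le2(1+mZ)w_{a_t}(X_t)$ for all $t\le T$.*
3. *If $h_{Q,a}(x)>L\ell^\beta$ for some $x\in Q$, then $P\{x'\in Q^+:h_{Q,a}(x')\le\ell^\beta\}\le\ell^d/(2C_0)$.*

The last lemma concerns one resource and one arm besides arm $0$. At context $x$, this arm consumes $Y\sim\mathrm{Bernoulli}(c(x))$ and earns $v(x)Y$, where $v(x)\in[0,1]$. We call playing it *accepting*. Define
$$\mu(\lambda)=\mathbb E[c\,1\{v>\lambda\}],\qquad\Psi(\lambda)=\mathbb E[c(v-\lambda)_+],\qquad\varphi(y)=\min_{0\le\lambda\le1}\{\lambda y+\Psi(\lambda)\}.$$
Suppose that $v(X)$ has no atoms and that $\mu$ is strictly decreasing on $[0,1]$. Then $\varphi'=\mu^{-1}$ on $[0,\mathbb Ec]$, with $\varphi'=1$ to the left and $\varphi'=0$ to the right. For integers $k$, define
$$V_0(k)=\min(k,0),\qquad\theta_n(k)=V_n(k)-V_n(k-1),\qquad V_{n+1}(k)=V_n(k)+\Psi(\theta_n(k)).$$

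**Lemma 4 (The dynamic program).**

1. *$\theta_n(k)$ is non-increasing in $k$.*
2. *Suppose that $\gamma\in(1,\infty]$ and $|\lambda-\lambda'|\le2\delta+C|\mu(\lambda)-\mu(\lambda')|^{1/\gamma}$ on $[0,1]$. Then, for $n\ge1$,*
$$0\le n\varphi(k/n)-V_n(k)\le C\big(\delta\sqrt n+n^{\frac12-\frac1{2\gamma}}\big).$$
3. *Let $k_t$ be the number of whole units left before round $t$. An algorithm that rejects when $k_t=0$ has regret $\mathbb E\sum_{t\le T}\zeta_t$. Here, with $\theta=\theta_{T-t}(k_t)$, the loss $\zeta_t$ is $c(X_t)(\theta-v(X_t))_+$ upon acceptance and $c(X_t)(v(X_t)-\theta)_+$ upon rejection.*

## B Proofs of Results in Section 4

Only the first resource is used. All others have zero consumption and $b_i=1$. They add $\sum_{i>1}\lambda_i$ to $G$, which preserves growth on the bounded set $\Lambda$. Unspecified arms earn and consume nothing. The constants obtained when verifying Definitions 1–4 do not depend on $C_0$.

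Fix a smooth function $\chi$ that is zero on $[0,1]$ and one on $[2,\infty)$. For $q\ge\beta$, the functions $\|x\|_2^q$ and $\chi(\|x\|_2/s)\|x\|_2^q$ are $\beta$-Hölder on bounded sets, uniformly in $s$. This holds because their derivatives of order $j$ are $O(\|x\|_2^{q-j})$.

### B.1 Proof of Theorem 1

It suffices to prove the two terms separately.

**Part I: learning the rewards.** We modify the construction of Rigollet and Zeevi (2010) to remove its ties. Put
$$\ell=1/\lceil T^{1/(2\beta+d)}\rceil,\qquad\varepsilon=\ell^\beta/4,\qquad s=\ell\big\lceil\ell^{\alpha\beta/d-1}/(4\sqrt d)\big\rceil.$$
Since $\alpha\beta\le d$, we have $s^d\asymp\varepsilon^\alpha$. Divide $[0,s]^d$ into cubes of side $\ell$, and call their concentric cubes of side $\ell/2$ *cells*. Let $P$ be uniform on the union of the cells and the outer set $\{x\in[0,1]^d:\|x\|_2\ge2\sqrt d\,s\}$.

Take $b=1$, zero consumptions and Bernoulli rewards. Let $r_2=1/2$. Let $r_1=1/2+\sigma_j\varepsilon$ on cell $j$, where $\sigma_j=\pm1$, and let $r_1=1/2+(\|x\|_2/\sqrt d)^\beta/4$ on the outer set.

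Smooth bumps at scale $\ell$ and the cutoff $\chi$ give smoothness. We have $\lambda^\star=0$ and $G(\lambda)=\|\lambda\|_1$, which gives growth. For $u\le1$,
$$P(\Delta\le u)\le Cs^d1\{u\ge\varepsilon\}+Cu^{d/\beta}\le Cu^\alpha.$$

For the density condition, note that every ball of radius $u\le1$ centered in $\mathcal X$ has mass at least $\kappa u^d$. Arms other than $1$ and $2$ have gaps in $[1/2,1]$, so they need no further check. If $x$ is in a cell, use that cell for $u\le\ell$, the nearby cells for $\ell<u\le s$, and the whole ball for $u>s$. In the last two cases, both remaining gaps are $O(u^\beta)$. If $x$ is in the outer set, use the outer set, where $g_1=0$ and $g_2\asymp\|x\|_2^\beta$.

Flipping one sign changes the law of the history by a Kullback–Leibler divergence of at most $CT\ell^d\varepsilon^2\le C$. The Bretagnolle–Huber inequality, $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$, therefore gives a constant $p\in(0,1)$ such that, averaging over uniform signs,
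$$\mathbb P(a_t\text{ is not the better arm}\mid X_t\in\text{cell }j)\ge p\qquad\text{for all }t,j.\tag{3}$$
The average regret is at least $\kappa Ts^d\varepsilon\asymp T\varepsilon^{1+\alpha}$. This proves the first term, and also the whole theorem when $\gamma=1$.

**Part II: learning the price.** Let $\gamma>1$. We fix a large constant $A$ below, and then take $T$ large. Constants without a subscript $A$ do not depend on $A$. Put
$$h=\frac A{\sqrt T},\quad\delta=\frac{h^{1/\gamma}}2,\quad q=\max\Big(\beta,\frac d\gamma\Big),\quad s=(\delta h)^{\frac1{q+d}},\quad\nu=\frac{s^q}\delta.$$
Then $\nu s^d=h$, $\nu\le2$ and $\alpha\le d/q\le\gamma$.

*Construction.* Fix four balls $O_+,O_-,B_+,B_-$ of equal radius in $[0,1]^d$ whose doubles are disjoint. In each ball, let $\rho\in[0,1]$ be the distance to the center divided by the radius. Remove the shell $s<\rho<2s$ from $B_\pm$, and call the parts with $\rho\le s$ the *cores*. For $\sigma\in\{+,-\}$, define $c$ and $z$ as follows.

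| Region | $3c$ | $3z$ |
|---|---|---|
| $O_\sigma$ | $1$ | $\delta+(1-\delta)\rho^q$ |
| $B_\sigma$, $\rho\ge2s$ | $\nu+\rho^q$ | $\delta\nu+\rho^q$ |
| core of $B_\sigma$ | $\nu$ | $\delta\nu-\rho^q$ |

Let arm $1$ be as in Lemma 4, with $v=(1+\sigma z/c)/2$. Its mean reward is $r_1=(c+\sigma z)/2$. Arms $2,\dots,K$ earn nothing and consume one unit. An algorithm loses nothing by playing arm $0$ in their place, or by rejecting when no whole unit remains. We assume that it does both.

Write $\lambda_\pm=(1\pm\delta)/2$. The values of $v$ fill $[\lambda_+,1]$ on $O_+$ and $[0,\lambda_-]$ on $O_-$. On the cores,
$$v=\tfrac12+\tfrac{\sigma\delta}2\big(1-(\rho/s)^q\big),\tag{4}$$
which fills $[\lambda_-,\lambda_+]$. Let $U$ be the union of $O_+$ and the part of $B_+$ outside its core. Then $v\ge\lambda_+$ on $U$, and $v\le\lambda_-$ outside $U$ and the cores.

Give each $B_\sigma$ mass $1/4$, spread uniformly. Let $M_0=\mathbb E[c\,1\{\text{core of }B_+\}]$, so that $M_0\asymp\nu s^d=h$. The two context distributions $P_\pm$ give $O_+$ mass $1/4\pm3M_0$ and $O_-$ mass $1/4\mp3M_0$, again uniformly. Both instances have the budget rate
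$$b=\mathbb E_+[c1_U]=\mathbb E_-[c1_U]+2M_0\ge1/12.$$
Thus $\mu_\pm(\lambda_\pm)=b$. Since $D'=b-\mu$, the optimal price under $P_\pm$ is $\lambda_\pm$.

*Verification of the conditions.* We treat $P_+$, as $P_-$ is symmetric. Smoothness follows by interpolating with $\chi(\rho/s)$ and cutting off outside the four balls. Arms $2,\dots,K$ have gaps between $1/4$ and $2$.

The table shows that $f=r_1-\lambda_+c$ has constant sign on each of the six regions, and that $|f|\asymp\rho^q+\omega$. Here $\omega=0$ on $O_+\cup B_+$, $\omega=\delta$ on $O_-$, and $\omega=s^q$ on $B_-$. Hence $P_+(\Delta\le u)\le Cu^{d/q}\le Cu^\alpha$ for $u\le1$.

For the density condition, the part of the ball of $x$ within distance $u$ of $x$ has mass at least $\kappa u^d$. On it, $|f|\le C(|f(x)|+u^\beta)$. This settles whichever of arms $0$ and $1$ is worse at $x$. The better arm remains optimal on a part of mass at least $\kappa u^d$, unless $x$ is in the core of $B_+$ and $u\ge s$. In that case, $|f|\le Cu^\beta$ on the whole part.

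For growth, let $\gamma<\infty$ and $u\le1/4$. The ball $O_+$ gives $b-\mu_+(\lambda_++u)\ge\kappa u^{d/q}\ge\kappa u^\gamma$. On the other side, the core of $B_+$ gives
$$\mu_+(\lambda_+-u)-b\ge M_0\min(1,2u/\delta)^{d/q}.$$
This is at least $\kappa u^\gamma$ for $u\le2\delta$, because $M_0\asymp\delta^\gamma$. For $u>2\delta$, the ball $O_-$ contributes at least $\kappa(u-\delta)^{d/q}\ge\kappa u^\gamma$. Integrating $D'$ and using convexity proves growth on $\Lambda$.

*Marginal values.* An interval in $[0,1]$ of length $u\ge2\delta$ contains an interval of length $u/4$ in $[0,\lambda_-]$ or $[\lambda_+,1]$. For finite $\gamma$, the function $\mu_\pm$ thus falls across it by at least $\kappa u^{\max(1,d/q)}\ge\kappa u^\gamma$. The hypothesis of Lemma 4(2) follows, and it is trivial for $\gamma=\infty$. As $A\ge1$, the error in that lemma is at most $C\delta\sqrt T$ for $n\le T$.

Put $M_1=4^{-d/q}M_0$ and $W=\lfloor M_1T/4\rfloor\asymp A\sqrt T$. By (4), we have $\varphi_+'\ge\frac12+\frac{3\delta}8$ on $(-\infty,b+M_1]$ and $\varphi_-'\le\frac12-\frac{3\delta}8$ on $[b-M_1,\infty)$.

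Suppose that $T/2\le n\le T$ and $|k-bn|\le W$. Then $(k\pm W)/n$ is within $M_1$ of $b$. For large $A$, parts 1 and 2 of Lemma 4 give
$$\theta_n^+(k)\ge\frac{V_n^+(k+W)-V_n^+(k)}W\ge\frac12+\frac{3\delta}8-\frac{C\delta}A\ge\frac12+\frac\delta4,\tag{5}$$
$$\theta_n^-(k)\le\frac{V_n^-(k)-V_n^-(k-W)}W\le\frac12-\frac\delta4.\tag{6}$$

*Testing.* Let $N=\lfloor T/A^3\rfloor$. The instances differ only in their context distributions, and $\mathrm{KL}(P_+,P_-)\le Ch^2$. By Pinsker's inequality, the laws of the first $N$ rounds are within total variation distance $1/4$ for large $A$.

On any such history, let $\mathcal L^\pm=\sum_{t\le N}\zeta_t^\pm$ be the losses of Lemma 4(3), computed for the two instances. Call a round *central* if $|v(X_t)-\frac12|\le\delta/8$. Call it *wrong* if $X_t$ is outside the cores and $1\{a_t=1\}\ne1_U(X_t)$. While $|k_t-b(T-t)|\le W$, (5) and (6) imply
$$\zeta_t^++\zeta_t^-\ge\delta c(X_t)/8\quad\text{in every central or wrong round}.\tag{7}$$

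Under $P_+$, the variables
$$\big(Y_t-c(X_t)1\{a_t=1\}\big)+\big(c(X_t)1_U(X_t)-b\big)$$
are martingale differences with variance at most $1/2$. The expected number of visits to the cores is of order $Ns^d\ge Nh/2$, which tends to infinity. By Doob's and Chebyshev's inequalities, the following all hold with $P_+$-probability at least $3/4$:

- The martingale stays within $4\sqrt N$ of zero up to round $N$.
- The sum of $c(X_t)$ over visits to the cores is at most $3M_0N$.
- The sum of $c(X_t)$ over central rounds is at least $\kappa M_0N$.

Consider this event. If $|k_t-b(T-t)|\le W$ for all $t\le N$, then (7) gives $\mathcal L^++\mathcal L^-\ge\kappa\delta M_0N$.

Otherwise, let $t$ be the first round in which this inequality fails. The quantity $b(T-t)-k_t$ is within one of $\sum_{j<t}(Y_j-b)$. This sum is the martingale plus $\sum_{j<t}c(X_j)(1\{a_j=1\}-1_U(X_j))$. For large $A$, we have $1+4\sqrt N+3M_0N\le W/2$. Hence the sum of $c(X_j)$ over earlier wrong rounds is at least $W/2$, and (7) gives $\mathcal L^++\mathcal L^-\ge\delta W/16$.

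In both cases, $\mathcal L^++\mathcal L^-\ge2\kappa_A\delta\sqrt T$ for some $\kappa_A>0$. The total variation bound now yields
$$\mathbb P_+(\mathcal L^+\ge\kappa_A\delta\sqrt T)+\mathbb P_-(\mathcal L^-\ge\kappa_A\delta\sqrt T)\ge\tfrac12.$$
All later losses are nonnegative. By Lemma 4(3), one instance has regret at least $\kappa_A\delta\sqrt T/4\ge\kappa_AT^{1/2-1/(2\gamma)}/8$. ∎

### B.2 Proof of Proposition 2

Take $\ell$ and $\varepsilon$ as in Part I. Divide all of $[0,1]^d$ into cubes of side $\ell$, and let $P$ be uniform on their cells. Arms $1$ and $2$ always earn one. On cell $j$, their consumptions are Bernoulli with means $\frac12+\sigma_j\varepsilon$ and $\frac12-\sigma_j\varepsilon$.

Let the algorithm play arm $0$ after round $\tau$. The proof of (3) applies with "better" meaning "cheaper", and its constant $p$ does not depend on the budget. Choose $b=\frac12-\varepsilon+p\varepsilon$. The right derivative of $D$ at zero is $p\varepsilon>0$, so $\lambda^\star=0$ is unique. The gaps are constants in $\{0,1\}$, and Definitions 1–4 hold with $\alpha=0$ and $\gamma=\infty$.

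Always choosing the cheaper arm exceeds the budget with probability at most $e^{-2p^2\varepsilon^2T}$. Hence $\mathrm{OPT}=T-o(1)$.

Let $n_0$ be the expected number of rounds in which the algorithm plays neither arm $1$ nor arm $2$, averaged over the signs. By (3), it plays the more expensive arm at least $pT-n_0$ times on average. Its total consumption is at most $bT+1$, so
$$(\tfrac12-\varepsilon)(T-n_0)+2\varepsilon(pT-n_0)\le bT+1.$$
This gives $n_0\ge p\varepsilon T-1$. Its average reward is at most $T-n_0$, and the claim follows. ∎

## C Proofs of Results in Section 6

### C.1 Proof of Theorem 3

Put $B_T=L^2T^{1/2-1/(2\gamma)}$, and let $\mathcal E_k$ be the contribution of epoch $k$ to $\mathcal E$. For $\lambda\in\Lambda$ and $u\ge0$,
$$u\|\lambda-\lambda^\star\|_1\le\tfrac12G(\lambda)+Cu^{1+1/\gamma}.\tag{8}$$
This is Young's inequality when $\gamma<\infty$. When $\gamma=\infty$, it holds because $\Lambda$ is bounded. We also use that $n_k(L/\sqrt{n_k})^{1+1/\gamma}\le B_T$.

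**Step 1: one epoch.** Let $\sigma$ be a stopping time, let $I_k^\sigma=\{t\in I_k:t\le\sigma\}$, and let $S_k^\sigma$ be the residual summed over $I_k^\sigma$. Define
$$\Pi_k(S)=\sum_{i=1}^m\big[(S_i-H_k)_++\lambda_i^\star(-S_i-H_k)_+\big].$$
Apply Lemma 1 on $I_k^\sigma$. Choose $u_i=\lambda_i^\star+1$ if the $i$-th coordinate of $S_k^\sigma$ exceeds $H_k$, $u_i=0$ if it is below $-H_k$, and $u_i=\lambda_i^\star$ otherwise. The triangle inequality gives
$$\Pi_k(S_k^\sigma)+\sum_{t\in I_k^\sigma}(\lambda_t-\lambda^\star)\cdot(b+e_k/n_k-Y_t)\le2m+H_k\|\bar\lambda_k-\lambda^\star\|_1.$$

We have $\|e_k\|_\infty/n_k\le CL/\sqrt{n_k}$ and $\lambda_t-\lambda^\star=2(\lambda_t'-\lambda^\star)$. By (8), the term involving $e_k$ in each summand is at least $-G(\lambda_t')-CB_T/n_k$. The event $\{t\le\sigma\}$ is determined before round $t$, so Lemma 2 yields
$$\mathbb E\Big[\Pi_k(S_k^\sigma)+\sum_{t\in I_k^\sigma}\big(G(\lambda_t')+\tfrac12g_{a_t}(X_t)\big)\Big]\le U_k,\tag{9}$$
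where $U_k=H_k\mathbb E\|\bar\lambda_k-\lambda^\star\|_1+CB_T+\mathcal E_k$. Every term on the left is nonnegative.

**Step 2: the anchors.** For $k\ge2$, convexity and (8) give
$$H_k\|\bar\lambda_k-\lambda^\star\|_1\le\sum_{t\in I_{k-1}}\frac{2H_k}{n_{k-1}}\|\lambda_t'-\lambda^\star\|_1\le\frac12\sum_{t\in I_{k-1}}G(\lambda_t')+CB_T.$$
By (9) with $\sigma=T$, we get $U_k\le\frac12U_{k-1}+CB_T+\mathcal E_k$. Also $U_1\le CB_T+\mathcal E_1$. Summing over the $O(L)$ epochs gives
$$\sum_kU_k\le2\mathcal E+CLB_T.\tag{10}$$
Together with (9), this proves the bound on $\mathcal G$.

**Step 3: unused resources.** Let $O_t=\sum_{j\le t}(Y_j-b)$. By the definition of the gaps,
$$TD(\lambda^\star)-\mathbb E\sum_{t<\tau}R_t\le\mathcal G-\lambda^\star\cdot\mathbb EO_T+\mathbb E(T+1-\tau).\tag{11}$$
The first correction $e_1$ and the correction after the last epoch are zero. Hence $O_T=\sum_k(S_k+e_{k+1})$.

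For a long epoch, $S_k+e_{k+1}$ is obtained by shrinking each coordinate of $S_k$ toward zero by $H_k$, stopping at zero. Each of its coordinates is therefore at most $\Pi_k(S_k)$, and so is its inner product with $-\lambda^\star$. The other epochs contribute $O(L^2)$ in total. Thus
$$-\lambda^\star\cdot O_T\le CL^2+\sum_k\Pi_k(S_k).$$

**Step 4: early stopping.** Suppose that resource $i$ is exceeded in round $\tau\in I_k$. For some $\vartheta\in[0,1]$,
$$O_\tau=\sum_{j<k}(S_j+e_{j+1})-\vartheta e_k+S_k^\tau.$$
Consequently,
$$b_0(T-\tau)\le O_{\tau,i}\le CL^2+\sum_j\Pi_j(S_j)+H_{k-1}+H_k+\Pi_k(S_k^\tau).$$
Either epoch $k$ is the last, or the next epoch lies entirely after $\tau$. In both cases $n_k\le6(T+1-\tau)$. Hence $H_{k-1}+H_k\le\frac{b_0}2(T+1-\tau)+CL^2$, and
$$T+1-\tau\le C\Big(L^2+\sum_j\Pi_j(S_j)+\sum_j\Pi_j(S_j^\tau)\Big).$$
This also holds if $\tau=T+1$. Insert Steps 3 and 4 into (11), apply (9) with $\sigma=T$ and $\sigma=\tau$, and use (10). ∎

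### C.2 Proof of Theorem 4

Since $\xi_t\le C$, the failure event of Lemma 3(2) contributes at most $C$ to $\mathcal E$. Put $u_\ell=4(1+mZ)L^2(2\ell)^\beta$.

Outside that event, a round certified at scale $\ell_*$ contributes at most $u_{\ell_*}1\{\Delta(X_t)\le u_{\ell_*}\}$. Every other round has width $L^2(2\ell)^\beta$ for some scale $\ell$ at which it is not certified. It contributes at most $u_\ell1\{\Gamma_{a_t}(X_t)\le u_\ell\}$. Therefore
$$\mathcal E\le C+CTu_{\ell_*}^{1+\alpha}+\sum_\ell u_\ell\sum_{Q,a}\mathbb EN(Q,a).\tag{12}$$
Here $N(Q,a)$ counts the rounds with $X_t\in Q$, $a_t=a$ and $\Gamma_a(X_t)\le u_\ell$ that are not certified at the scale $\ell$ of $Q$.

Fix $(Q,a)$ and write
$$p_Q=P(Q^+\cap\{\Delta\le Mu_\ell\}),\qquad m_Q=\mathbb E\,\#\{t:X_t\in Q^+,\ g_{a_t}(X_t)>Mu_\ell\}.$$
We claim that
$$\mathbb EN(Q,a)\le CN_\ell\,\ell^{-d}p_Q+Cm_Q.\tag{13}$$
Every counted round is stored, so $N(Q,a)\le N_\ell$. This proves (13) when $p_Q\ge\ell^d/(4C_0)$.

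Now suppose that $p_Q<\ell^d/(4C_0)$. We may assume that some $x\in Q\cap\mathcal X$ has $g_a(x)\le u_\ell$, as otherwise the count is zero. Definition 4 gives a subset of $Q^+$ of mass at least $\ell^d/C_0$ on which $g_a\le2C_0u_\ell\le Mu_\ell$.

Call a round *open* if, before its context is drawn, $h_{Q,a}>L\ell^\beta$ somewhere in $Q$. In an open round, remove from this subset the points with $h_{Q,a}\le\ell^\beta$ and those with $\Delta\le Mu_\ell$. By Lemma 3(3), mass at least $\ell^d/(4C_0)$ remains. At each remaining point, $a$ is the unique best arm and every other gap exceeds $Mu_\ell$.

If $X_t$ falls at such a point, the round is either stored in $(Q,a)$ or counted in $m_Q$. Thus the expected number of open rounds is at most $4C_0\ell^{-d}(N_\ell+m_Q)$. Only open rounds contribute to $N(Q,a)$, each with conditional probability at most $p_Q$. Since $p_Q<\ell^d/(4C_0)$, this proves (13).

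At each scale, almost every point lies in at most $3^d$ of the cubes $Q^+$. Hence $\sum_Qp_Q\le C(Mu_\ell)^\alpha$. Since the $u_\ell$ form a geometric sequence, $\sum_\ell u_\ell1\{g>Mu_\ell\}\le Cg/M$ for every $g\ge0$. Substituting (13) into (12), and using $T\asymp\ell_*^{-2\beta-d}$, gives
$$\mathcal E\le CM^\alpha L^{3+2\alpha}\sum_\ell\ell^{\beta(1+\alpha)-2\beta-d}+C\mathcal G/M.$$
The sum has $O(L)$ terms, and its largest term is at $\ell=1$ or $\ell=\ell_*$. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 1

Consider one coordinate, with the notation of Section 5.2. Since $\|e_k\|_\infty\le n_k$, we have $|y_j|\le1$. Checking the cases in which the projection is active gives
$$y_j(u-\lambda_j)\le\tilde y_j(u-\bar\lambda-z_j)\qquad\text{for }u\in[0,Z].$$
For $|y|\le1$, convexity in $y$ gives
$$\cosh(\eta\Theta+\eta y)\le\cosh(\eta\Theta)\cosh\eta+y\sinh(\eta\Theta)\sinh\eta.$$
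Thus $\Phi_j=\cosh(\eta\Theta_j)/(\cosh\eta)^j$ satisfies $\Phi_j-\Phi_{j-1}\le z_j\tilde y_j$. Also $\Phi_0=1$, and $\Phi_j\ge e^{\eta|\Theta_j|}/4$ because $(\cosh\eta)^n\le e^{1/2}$. Therefore
$$\sum_{i\le j}y_i(u-\lambda_i)\le1+|u-\bar\lambda|\,|\Theta_j|-e^{\eta|\Theta_j|}/4.$$
If $\eta|\Theta_j|\le L$, the right side is at most $1+|u-\bar\lambda|L\sqrt n$. Otherwise, $e^{\eta|\Theta_j|}\ge\eta|\Theta_j|T/L\ge4Z|\Theta_j|$ for large $T$, and the right side is at most one. Multiply by two and sum over the coordinates. ∎

### D.2 Proof of Lemma 2

Fix the context. Let $a=a_t$, and let $a'$ maximize the net reward at $\lambda_t'$. Then $2F^{\lambda_t'}=f_{a'}^{\lambda_t}+f_{a'}^{\lambda^\star}$ and $(\lambda_t-\lambda^\star)\cdot c_a=f_a^{\lambda^\star}-f_a^{\lambda_t}$. Hence
$$2(F^{\lambda_t'}-F^{\lambda^\star})+(\lambda_t-\lambda^\star)\cdot c_a+\tfrac12g_a=\big(f_{a'}^{\lambda_t}-f_a^{\lambda_t}\big)-g_{a'}-\tfrac12g_a.$$
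If $a'=a$, the right side is nonpositive. Otherwise, one of $g_a$ and $g_{a'}$ is at least $\Delta$, so the right side is at most $\xi_t-\Gamma_a/2$. Take conditional expectations and use
$$2G(\lambda_t')=(\lambda_t-\lambda^\star)\cdot b+2\,\mathbb E_t\big[F^{\lambda_t'}(X_t)-F^{\lambda^\star}(X_t)\big].\qquad∎$$

### D.3 Proof of Lemma 3

(1) Each stored observation multiplies $\det\Sigma_{Q,a}$ by at least $1+\ell^{2\beta}$. The features are bounded on $Q^+$, so $\log\det\Sigma_{Q,a}\le CL$. This bounds the number of stored observations.

(2) We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable vectors $\psi_t$ and conditionally centered noise $\epsilon_t\in[-1,1]$, it states that with probability at least $1-\delta$, at all times,
$$\Big\|\sum_t\psi_t\epsilon_t\Big\|_{\Sigma^{-1}}^2\le\log\det\Sigma+2\log(1/\delta),\qquad\Sigma=I+\sum_t\psi_t\psi_t^\top.$$
Storage is decided before the outcome is seen, so the theorem applies. A union bound over the $O(T)$ regressions bounds all these norms by $C\sqrt L$, with probability at least $1-1/T$.

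On $Q^+$, each mean function is within $C\ell^\beta$ of its Taylor polynomial, whose coefficients in the basis $\psi_Q$ are bounded. The approximation errors $\epsilon_t'$ at the stored points satisfy
$$\Big\|\sum_t\psi_t\epsilon_t'\Big\|_{\Sigma^{-1}}\le\Big(\sum_t\epsilon_t'^2\Big)^{1/2}\le C\ell^\beta\sqrt{N_\ell}\le C\sqrt L.$$
The error of each estimate at $x$ is therefore at most $C\sqrt L\,h_{Q,a}(x)+C\ell^\beta$. At a certified scale, this is at most $L^2\ell^\beta$ for large $T$. If no scale is certified, the error is at most $1\le w_a(x)$.

Thus each index in Algorithm 1 exceeds the true net reward by an amount between zero and $2(1+mZ)w_a(X_t)$. Maximizing the index gives the claim.

(3) We use the Remez inequality of Brudnyi and Ganzburg (1973). The supremum of the absolute value of a polynomial on a cube is at most a constant times its supremum on a measurable subset. The constant depends only on the degree, the dimension and a lower bound on the relative volume of the subset.

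If the stated probability bound failed, the set $\{h_{Q,a}\le\ell^\beta\}$ would have relative volume at least $3^{-d}/(2C_0^2)$ in $Q^+$. Applying the inequality to the polynomial $h_{Q,a}^2$ would give $h_{Q,a}\le C\ell^\beta$ on $Q^+$. For large $T$, this contradicts the hypothesis. ∎

### D.4 Proof of Lemma 4

The recursion is the Bellman equation of a problem that never stops early and charges one for each unit overdrawn at the end. By induction, $V_n(k)=k$ for $k\le0$, and rejecting is optimal there because $v\le1$. Hence $\mathrm{OPT}=V_T(\lfloor bT\rfloor)$. The quantity $\zeta_t$ is the shortfall of the chosen action in the Bellman equation. Summing these shortfalls proves (3).

For (1), write
$$\theta_{n+1}(k)=\big[\theta_n(k)+\Psi(\theta_n(k))\big]-\Psi(\theta_n(k-1)).$$
Both $\theta\mapsto\theta+\Psi(\theta)$ and $-\Psi$ are non-decreasing, so the claim follows by induction on $n$.

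For (2), the terminal reward is at most $\lambda k$ for each $\lambda\in[0,1]$. This gives $V_n(k)\le\lambda k+n\Psi(\lambda)$, and hence $V_n(k)\le n\varphi(k/n)$. Equality holds if $k\le0$ or $n=1$. Put $\omega_n=\sup_k\{n\varphi(k/n)-V_n(k)\}$.

Let $n\ge2$ and $y=k/n>0$. For $\lfloor n/2\rfloor$ rounds, accept exactly when $v>\varphi'(y)$. This earns $\varphi(y)$ and consumes $\min(y,\mathbb Ec)$ per round in expectation. Let $\tilde Y$ be the number of units then left, divided by $\lceil n/2\rceil$. Its variance is at most $1/n$.

Moreover, $\varphi(\mathbb E\tilde Y)=\varphi(y)$. Indeed, either $\mathbb E\tilde Y=y$, or both numbers lie in $[\mathbb Ec,\infty)$, where $\varphi$ is constant. The hypothesis gives $|\varphi'(y)-\varphi'(y')|\le2\delta+C|y-y'|^{1/\gamma}$ for all $y,y'$. Since $1+1/\gamma\le2$,
$$\varphi(y)-\mathbb E\varphi(\tilde Y)\le2\delta n^{-1/2}+Cn^{-\frac12-\frac1{2\gamma}}.$$
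Continuing optimally afterwards shows that
$$\omega_n\le\omega_{\lceil n/2\rceil}+2\delta\sqrt n+Cn^{\frac12-\frac1{2\gamma}}.$$
Since $\gamma>1$, iterating this bound gives two geometric sums, which proves (2). ∎
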